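# A short proof of the convergence rates for the iteratively regularized Landweber iteration in Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Kaltenbacher's convergence rates theorem for the iteratively regularized Landweber iteration with a priori stopping in a smooth, $q$-convex Banach space. As in the original result, we assume a variational source condition with a small constant, a matching nonlinearity condition, a sufficiently good initial guess, and suitably chosen parameters. Noise, source term and linearization error are all measured by one quantity. The induction step then reduces to the fact that one function of one real variable is bounded above.

**Keywords:** nonlinear ill-posed problems, iterative regularization, Bregman distance, variational source condition

Sparse unknowns and non-Gaussian noise are two common reasons for posing an inverse problem outside Hilbert space. For instance, when the potential $c$ in $-\Delta u+cu=f$ is recovered from interior values of $u$, Lebesgue exponents close to one favour localized potentials and reduce the influence of outliers, cf. [8, 11].

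Such problems take the form

$$F(x)=y \tag{1}$$

with a nonlinear operator $F:\mathcal D(F)\subseteq X\to Y$ between real Banach spaces. We fix a solution $x^\dagger$, an initial guess $x_0$, and data $y^\delta$ with $\|y-y^\delta\|\le\delta$.

Scherzer [10] introduced the iteratively regularized Landweber iteration for (1) and proved rates in Hilbert space. Kaltenbacher [7, Theorem 1] obtained rates in Banach space, see also Chapter 7 of [11], and Kaltenbacher and Tomba [8] treat a Newton–Landweber method by similar estimates. Later work includes rates under Hölder stability [9] and convergence of a stochastic variant [1]. Jin [6] proves rates for the undamped method when $Y$ is a Hilbert space, under range invariance and a benchmark source condition. These later results concern other methods or other hypotheses.

Our aim is a simpler proof of the theorem in [7]. We keep its starting point, the three-point identity, and its induction hypothesis, which bounds the error by a power of the regularization parameter, as is customary in iterative regularization [2]. The proof in [7] separates mixed powers of error, residual and parameter by repeated use of Young-type inequalities. It distinguishes two cases for the nonlinearity and ends with the analysis of a nonlinear recursion. Here the induction hypothesis is used first, to express every perturbation in terms of one number $T$. What remains is homogeneous in $T$ and the residual norm, and a single supremum bounds it. The Young-type splittings, the nonlinear recursion and the case distinction in the induction step all disappear.

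We begin with notation. Let $1<q\le p<\infty$ and $q^*=q/(q-1)$. Let $X$ be smooth, so that $\frac1q\|\cdot\|^q$ has a Gateaux derivative, the duality mapping $J_q^X$. Put

$$\xi(x)=J_q^X(x-x_0),\qquad D(z,x)=\tfrac1q\|z-x_0\|^q-\tfrac1q\|x-x_0\|^q-\langle\xi(x),z-x\rangle .$$

This is the shifted Bregman distance denoted by $D_q^{x_0}$ in [7]. Let $X$ also be $q$-convex, that is,

$$D(z,x)\ge c_q\|z-x\|^q \tag{2}$$

with $c_q>0$. Then $\xi:X\to X^*$ is bijective and $\|\xi(x)\|^{q^*}=\|x-x_0\|^q$, see Chapter 2 of [11]. Expanding the definition of $D$ gives

$$D(z,x)+D(x,z)=\langle\xi(x)-\xi(z),x-z\rangle, \tag{3}$$

$$D(x^\dagger,z)=D(x^\dagger,x)+\langle\xi(z)-\xi(x),x-x^\dagger\rangle+D(x,z). \tag{4}$$

By (2) and (3), $D(x,z)\le\sup_{t\ge0}\{t\|\xi(x)-\xi(z)\|-c_qt^q\}$. Hence we may fix a constant $C_{q^*}$ with

$$D(x,z)\le C_{q^*}\|\xi(x)-\xi(z)\|^{q^*}. \tag{5}$$

On $Y$ we use any selection $j_p$ of the duality mapping, so that $\langle j_p(r),r\rangle=\|r\|^p$ and $\|j_p(r)\|=\|r\|^{p-1}$.

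Starting from $x_0^\delta=x_0$, the method is

$$\xi(x_{n+1}^\delta)=(1-\alpha_n)\,\xi(x_n^\delta)-\mu_nA_n^*j_p(r_n),\qquad A_n=F'(x_n^\delta),\quad r_n=F(x_n^\delta)-y^\delta. \tag{6}$$

We suppose that $\mathcal B=\{x\in X: D(x^\dagger,x)\le\rho^2\}$ lies in $\mathcal D(F)$ for some $\rho>0$, and that $F$ has a continuous Gateaux derivative $F'$ on $\mathcal B$. We write $A=F'(x^\dagger)$.

The source condition is a variational inequality, cf. [4, 5]. For some $\nu\in(0,1]$ and $\beta>0$,

$$|\langle\xi(x^\dagger),x-x^\dagger\rangle|\le\beta\,D(x^\dagger,x)^{\frac{1-\nu}2}\|A(x-x^\dagger)\|^\nu\qquad(x\in\mathcal B). \tag{7}$$

It determines the exponents

$$s=\frac{2\nu}{\nu+1}\in(0,1],\qquad \theta=\frac s{p-s}=\frac{2\nu}{p(\nu+1)-2\nu}.$$

The degree of nonlinearity, cf. [4], is restricted by

$$\|(F'(x)-A)(x-x^\dagger)\|\le K\|A(x-x^\dagger)\|^{c_1}D(x^\dagger,x)^{c_2}\qquad(x\in\mathcal B), \tag{8}$$

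where $c_1\in[0,1]$, $c_2\ge0$ and $0^0=1$. We fix $\kappa\in(0,\frac13)$ and require

$$c_1+sc_2\ge1,\qquad\text{and}\qquad K\le\kappa\ \text{ if } c_2=0. \tag{9}$$

With $\lambda=\frac{1-3\kappa}{2(1-\kappa)}$ and bounds $\underline\mu,\overline\mu$ independent of $n$ and $\delta$, the step sizes are to satisfy

$$0<\underline\mu\le\mu_n\le\overline\mu,\qquad 2^{q^*-1}C_{q^*}\|\mu_nA_n^*j_p(r_n)\|^{q^*}\le\lambda\mu_n\|r_n\|^p. \tag{10}$$

The parameters $\alpha_n\in(0,1]$ must not decay too fast,

$$(\alpha_{n+1}/\alpha_n)^\theta\ge1-\tfrac13\alpha_n, \tag{11}$$

and the iteration is stopped at

$$n_*=\min\{n\ge0:\ \alpha_n^{1/(p-s)}\le\tau\delta\},\qquad\min\emptyset=\infty. \tag{12}$$

*Remark 1.* These requirements can be met. Since $(1+t)^{-\theta}\ge1-\theta t$ for $t\ge0$, the null sequence $\alpha_n=3\theta/(n+n_0)$ satisfies (11), and it is uniformly small for large $n_0$. The second condition in (10) holds whenever

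$$\mu_n\|A_n\|^q\|r_n\|^{p-q}\le\big(2^{1-q^*}\lambda/C_{q^*}\big)^{q-1}.$$

So if $F$ and $F'$ are bounded on $\mathcal B$, one small constant step size works for all $\delta$ in a given bounded interval.

**Theorem 1.** *Let $X$ be smooth and $q$-convex, $p\ge q$ and $\nu\in(0,1]$. Let $F$ have a continuous Gateaux derivative on $\mathcal B\subseteq\mathcal D(F)$ and satisfy (8), (9). There are positive numbers $\overline\alpha,\overline\beta,\underline\tau,\gamma$, depending only on $p,q,\nu,\rho$ and the constants in (2), (5), (8)–(10), with the following property.*

*Suppose that (7) holds with $\beta\le\overline\beta$, that the $\mu_n$ satisfy (10), that the $\alpha_n\in(0,\overline\alpha]$ satisfy (11), that $\tau\ge\underline\tau$ in (12), and that $x_0$ is so close to $x^\dagger$ that*

$$D(x^\dagger,x_0)=\tfrac1q\|x^\dagger-x_0\|^q\le\gamma\alpha_0^\theta. \tag{13}$$

*Then for all integers $0\le n\le n_*$ the iterates (6) are well defined, lie in $\mathcal B$, and satisfy*

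$$D(x^\dagger,x_n^\delta)\le\gamma\alpha_n^\theta=\gamma\,\alpha_n^{\frac{2\nu}{p(\nu+1)-2\nu}}. \tag{14}$$

*For $\delta=0$ this holds for all $n$. If $\delta>0$ and $n_*$ is finite, as it is when $\alpha_n\to0$, then*

$$D(x^\dagger,x_{n_*}^\delta)\le\gamma\,(\tau\delta)^{\frac{2\nu}{\nu+1}}. \tag{15}$$

*Remark 2.* This contains Theorem 1 of [7], as a comparison of the hypotheses shows.

(a) The step size rule [7, (18)] is the second condition in (10) with the larger factor $2^{q^*+q-2}$ on the left and with $\frac{1-3k}{3(1-k)}$ in place of $\lambda$. Here $k$ is a multiple of $K$, equal to $K$ if $c_2=0$, and the argument in [7] presupposes $k<\frac13$. Together with [7, (21)], that rule implies (10): take $\kappa=\max\{K,\frac17\}$ if $c_2=0$ and $\kappa=\frac17$ otherwise, and note that $\kappa=\frac17$ gives $\lambda=\frac13$.

(b) Condition [7, (15)] is the first part of (9), and [7, (23)] implies (11). Conditions [7, (14), (24)] need not be imposed separately.

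(c) Inequality (13) quantifies "sufficiently close". The induction in [7] also needs a bound of this form at $n=0$; it is written out in [8, (46)]. Alternatively, (13) follows from $x_0\in\mathcal B$ when $\beta$ is small enough in terms of $\alpha_0$ and $\|A\|$, because (7) at $x=x_0$ gives $qD(x^\dagger,x_0)\le\beta\rho^{1-\nu}\|A\|^\nu(q\rho^2)^{\nu/q}$.

*Proof.* Since $\nu\le1<p$, the number

$$L=\sup_{z\ge0}\big\{(2z+3)^\nu+6\overline\mu z^{p-1}-\lambda\underline\mu z^p\big\} \tag{16}$$

is finite and positive. Put $\eta=(1-c_1)/p$ and $b=c_1+\eta\in(0,1]$. By (9), $\eta\le c_2$. Choose $h>0$ so small that

$$\gamma:=3Lh^p\le\min\{1,\rho^2\},\qquad K\gamma^{c_2}\le b\kappa h^{1-c_1}. \tag{17}$$

This is possible because $pc_2>1-c_1$ if $c_2>0$, while for $c_2=0$ the last inequality reads $K\le\kappa$. Set $\overline\beta=h^{p-\nu}$ and $\underline\tau=1/h$, and take $\overline\alpha\in(0,1]$ with $2^{q^*+q-1}C_{q^*}\overline\alpha^{\,\theta}\le c_q/3$.

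Estimate (14) implies $x_n^\delta\in\mathcal B$ by (17), and it implies (15) by (12). For $n=0$ it is (13). So assume (14) for some $n<n_*$. Write $x=x_n^\delta$ and $x_+=x_{n+1}^\delta$, drop the index from $\alpha_n,\mu_n,r_n$, and let

$$v=x-x^\dagger,\qquad a=\|Av\|,\qquad u=\|r\|,\qquad\varepsilon=\alpha^{1/(p-s)}\le1.$$

Define

$$d=\gamma\alpha^\theta=\gamma\varepsilon^s,\qquad m=d+D(x,x^\dagger),\qquad T=h\varepsilon\,(m/d)^{1/p}. \tag{18}$$

Then $D(x^\dagger,x)\le d\le m$, $\;T\ge h\varepsilon$, and $LT^p=\alpha m/3$.

We first bound the perturbations in terms of $T$. Since $n<n_*$, we have $\tau\delta<\varepsilon$. Since $s(1+\nu)/2=\nu$ and $\gamma\le1$, we have $\alpha d^{(1-\nu)/2}\le\varepsilon^{p-\nu}$. With (7) and the choice of $\underline\tau$ and $\overline\beta$, this gives

$$\delta\le T,\qquad \alpha|\langle\xi(x^\dagger),v\rangle|\le T^{p-\nu}a^\nu. \tag{19}$$

For the linearization error, let $z_t=x^\dagger+tv$ with $0\le t\le1$. The function $\varphi(t)=\frac1q\|z_t-x_0\|^q$ is convex and differentiable. Hence

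$$D(x^\dagger,z_t)=\int_0^t\big(\varphi'(t)-\varphi'(\sigma)\big)\,d\sigma$$

is nondecreasing in $t$ and at most $t(\varphi'(1)-\varphi'(0))$, which by (3) is at most $tm$. So $D(x^\dagger,z_t)\le\min\{d,tm\}$, and in particular $z_t\in\mathcal B$. From $\eta\le c_2$, $sc_2\ge1-c_1$ and (17) we get

$$K D(x^\dagger,z_t)^{c_2}\le Kd^{c_2}(tm/d)^\eta\le b\kappa(h\varepsilon)^{1-c_1}(tm/d)^\eta=b\kappa\,t^\eta\,T^{1-c_1}.$$

Applying (8) at $z_t$ and dividing by $t>0$ therefore yields

$$\|(F'(z_t)-A)v\|\le b\,t^{b-1}\kappa\,a^{c_1}T^{1-c_1}\le b\,t^{b-1}\kappa(a+T). \tag{20}$$

We use (20) once at $t=1$ and once integrated over $(0,1)$. Since $\delta\le T$, both $A_nv$ and $r$ lie within distance $w:=\kappa a+2T$ of $Av$. Thus $a\le u+w$, and inserting this into the definition of $w$ gives $w\le\frac\kappa{1-\kappa}u+3T$. Consequently

$$a\le2u+3T,\qquad\langle j_p(r),A_nv\rangle\ge u^p-2wu^{p-1}\ge2\lambda u^p-6Tu^{p-1}. \tag{21}$$

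Next we bound the size of the step. By (2), both $x$ and $x_0$ lie within $(\gamma\overline\alpha^{\,\theta}/c_q)^{1/q}$ of $x^\dagger$, so $\|x-x_0\|^q\le2^q\gamma\overline\alpha^{\,\theta}/c_q$. Also $q^*\ge\frac p{p-1}\ge1+\theta$, so $\gamma\alpha^{q^*}\le\alpha d$. Now (5), (6), (10) and the choice of $\overline\alpha$ give

$$D(x,x_+)\le2^{q^*-1}C_{q^*}\big(\alpha^{q^*}\|x-x_0\|^q+\|\mu A_n^*j_p(r)\|^{q^*}\big)\le\tfrac13\alpha d+\lambda\mu u^p. \tag{22}$$

Finally we insert (6) and (3) into (4), and apply (19), (21) and (22):

$$
\begin{aligned}
D(x^\dagger,x_+)&=(1-\alpha)D(x^\dagger,x)-\alpha D(x,x^\dagger)-\alpha\langle\xi(x^\dagger),v\rangle-\mu\langle j_p(r),A_nv\rangle+D(x,x_+)\\
&\le d-\alpha m+\tfrac13\alpha d+\Big[T^{p-\nu}(2u+3T)^\nu+6\mu Tu^{p-1}-\lambda\mu u^p\Big].
\end{aligned}
$$

By (16) with $z=u/T$, the bracket is at most $LT^p=\alpha m/3$. Since $m\ge d$, we conclude from (11) that

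$$D(x^\dagger,x_+)\le\big(1-\tfrac13\alpha_n\big)\gamma\alpha_n^\theta\le\gamma\alpha_{n+1}^\theta .$$

This is (14) for $n+1$. ∎

*Remark 3.* The reversed distance $D(x,x^\dagger)$ is discarded in [7]. It is included in $m$ so that the Taylor remainder can be bounded from (8) alone. Applying (8) along a segment produces the factor $t^{c_1-1}$, which is not integrable for $c_1=0$ and is not discussed in the derivation of [7, (17)]. The bound $D(x^\dagger,z_t)\le tm$ supplies the missing power of $t$, so that estimate is not needed here. Both Bregman distances are also retained in [6], within a different argument. The passage from (20) to (21) is a version of the classical descent estimate under a tangential cone condition [3], with $T$ in the role of the noise level.
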